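# Half Spaces Are Learnable in Nearly Optimal Time for Non-Malicious Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** In Baum's non-malicious version of Valiant's protocol, the distribution of examples is arbitrary and the normal of the target half space is a random direction independent of it. Baum's time bound for the Perceptron algorithm in this protocol is $O(n^2/\epsilon^3\delta^2)$. An algorithm is given here which takes time $\frac{n^2}{\epsilon}\,\mathrm{polylog}\frac{n}{\epsilon\delta}$. Up to the logarithms, this is the time needed just to read the examples that any learner requires. The same bound holds if the threshold is chosen maliciously, and if the adversaries who choose the distribution and the direction exchange as many as $\sqrt n$ bits. With $b$ bits the time is $\tilde O((n^2+nb^2)/\epsilon+b^4)$. Nothing is assumed about margins or about the lengths of the examples. The proof shows that, for all but a fraction $2^{-b}$ of directions, small margins can be repaired by rescaling a subspace of dimension about $b$. An appendix shows that the unmodified Perceptron algorithm cannot avoid the factor $\delta^{-2}$.

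## §1: Introduction

[Baum, 1990] proved two time bounds for the Perceptron algorithm in $n$ dimensions. If the examples are uniform on the sphere, it reaches error $\epsilon$ in time $O(n^2/\epsilon^3)$. If they come from any distribution on the sphere, and the target has a random direction independent of that distribution, it does so with confidence $1-\delta$ in time $O(n^2/\epsilon^3\delta^2)$. Baum called the second setting non-malicious.

For hyperplanes through the origin, modified Perceptron rules have since brought the first bound down to $\tilde O(n^2/\epsilon)$ [Dasgupta et al., 2009; Yan and Zhang, 2017]. Those analyses use the symmetry of the uniform distribution. For the second setting the available methods fall into two groups. Margin based methods pay a power of $1/\delta$. Linear programming pays for multiplying $n\times n$ matrices, and for the precision of the data.

We remove both costs. For every distribution on $\Re^n$, for all but a fraction $\delta2^{-b}$ of directions, and for every threshold, our algorithm learns in time

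$$\tilde O\left(\frac{n^2+nb^2}{\epsilon}+b^4\right). \tag{1}$$

Throughout, $\tilde O$ hides powers of the logarithms of the parameters, $1/\delta$ among them. For $b\le\sqrt n$ the bound is $\tilde O(n^2/\epsilon)$, which is optimal up to those logarithms.

The idea is as follows. Baum's argument fails when the hyperplane happens to pass very near a large part of the distribution. This is not especially rare, since the distribution may have tight clusters. But it is exponentially unlikely that the hyperplane passes unusually near many points which lie in independent directions. The trouble is therefore confined to a subspace of low dimension, which a few random examples reveal. In that subspace we can afford an expensive computation, and outside it a gradient method suffices.

Section 2 reviews the protocol, the earlier bounds and the results we quote. Section 3 gives the algorithm and analyzes it under a deterministic condition on the target. Section 4 shows that almost every direction meets this condition and proves the main result, Theorem 5. Appendix A shows that some change to the Perceptron algorithm is necessary.

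## §2: Distribution Independent Learning of Half Spaces

The target is $f(x)=+1$ if $w\cdot x\ge\theta$ and $f(x)=-1$ otherwise. As in [Valiant, 1984], the learner calls examples $(x,f(x))$, with $x$ drawn from an unknown distribution $D$ on $\Re^n$. With probability $1-\delta$ it must output a hypothesis which differs from $f$ on a set of $D$-measure at most $\epsilon$. The hypothesis need not be a half space. We write $U$ for the uniform distribution on directions $w$.

Time means the number of real arithmetic operations, comparisons, square roots and random draws on a serial computer. Calling an example costs $n$. For small $\epsilon$ and $\delta$, every learner needs $\Omega(n/\epsilon)$ examples for some target with $\theta=0$, even when $D$ is uniform on the sphere [Long, 1995]. Applying a random rotation to the examples shows that the same holds for $w$ drawn from $U$. So $\Omega(n^2/\epsilon)$ is a lower bound on time in Baum's protocol.

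Three lines of earlier work give upper bounds.

First, Baum showed that with probability $1-\delta$, all but $\epsilon/2$ of the distribution lies at distance $\Gamma=\Omega(\epsilon\delta/\sqrt n)$ from the hyperplane. Methods for data with a margin have improved greatly since then [Allen-Zhu, 2018; Carmon et al., 2019; Karmarkar et al., 2026], but their bounds remain polynomial in $1/\Gamma$. The best bound we can assemble from them is $\tilde O(n^2/\epsilon\delta)$, obtained by boosting Allen-Zhu's method. We have not seen this combination written down, but we take it as the benchmark. Shrinking the exceptional set of directions by a factor $2^b$ multiplies it by $2^b$, and it gives no bound when the threshold is malicious.

Second, linear programs with $m$ constraints in $n$ variables can be solved in time $\tilde O(mn+n^{2.5})$ when the data are polynomially bounded [van den Brand et al., 2021]. Nearly square ones can be solved in time $n^{\omega+o(1)}\ell$, where $\ell$ is the number of bits of accuracy needed [Jiang et al., 2026]. The matrix multiplication exponent satisfies $\omega\le9/4$ [OpenAI, 2026].[1] With boosting this gives $\tilde O(n^2/\epsilon+n^{\omega+o(1)}\ell)$. In our setting the margin can be as small as $2^{-b}$, and arbitrarily small if the threshold is malicious. At $b=\sqrt n$ and constant $\epsilon$ this route gives about $n^{2.75}$ even for a fixed threshold, while (1) gives about $n^2$.

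Third, one can create a margin by a linear change of coordinates [Blum et al., 1998; Dunagan and Vempala, 2008]. [Diakonikolas et al., 2023] obtain in this way a strongly polynomial learner for every target and distribution. These methods rescale all $n$ dimensions, and their running times are polynomials of higher degree.

We borrow the idea of rescaling from this third line. Treating a few bad directions separately is familiar for linear systems [Dereziński and Yang, 2024; Dereziński and Sidford, 2025]. [Hopkins et al., 2020] split the space using the span of sampled points of small margin, in order to save queries. Our rescaling is a variant of the analytic center and its ellipsoid [Sonnevend, 1986]. Our outer loop is smooth boosting, in the manner of [Freund, 1995; Servedio, 2003]. The new steps are Lemma 1 and Theorem 4, which together show that a rescaling of low rank suffices and can be found from few examples.

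We quote four results. In each, "likely" means with probability at least $1-\eta$, where $\eta=2^{-12}$ is fixed for the whole paper.

**(A)** For a class of sets of V-C dimension $d$, with $O(d)$ examples it is likely that every set has empirical frequency within $\eta$ of its probability [Vapnik and Chervonenkis, 1971]. With $O((d\log\frac1\epsilon+\log\frac1\delta)/\epsilon)$ examples, with probability $1-\delta/3$, every set of probability above $\epsilon$ has frequency above $\epsilon/2$ [Blumer et al., 1989]. A fixed Boolean combination of $J$ variable half spaces in $\Re^n$ gives a class of V-C dimension $O(nJ\log 2J)$ [Baum and Haussler, 1989].

**(B)** Suppose a convex set in $\Re^d$ lies in a known box of radius $R_0$, contains a ball of radius $r_0$, and is given by a separation oracle. A cutting plane method is likely to find a point of the set with $O(d\log(dR_0/r_0))$ oracle calls and, on average, $O(d^2)$ further operations per call [Jiang et al., 2020, Theorem 1.1].[2]

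**(C)** Let $\Phi(h)=\frac1m\sum_{i=1}^m\Phi_i(h)+\frac\sigma2\|h\|^2$, where each $\Phi_i$ is convex with $2$-Lipschitz gradient and $\Phi(0)-\min\Phi\le1$. Let $1\le B\le m$. The mini-batch Katyusha method is likely to find $h$ with $\Phi(h)\le\min\Phi+\eta$ using $O(m+(B+\sqrt m)/\sqrt\sigma)$ gradients of individual terms. It uses these gradients only through sums, at a common point, over a batch of $B$ terms or over all $m$ terms, and it performs $O(1)$ vector operations per sum. This is [Allen-Zhu, 2018, Theorem 5.4] with Markov's inequality.

**(D)** Given $m\ge2$ vectors, a suitably scaled random $\pm1$ matrix with $O(\log m)$ rows is likely to multiply each of their lengths by a factor between 1 and 2 [Achlioptas, 2003].

## §3: The Rescaling Algorithm and Typical Directions

In this section $S$ is a fixed list of $N$ points of $\Re^n$, with repeated points counted separately. A distribution $\mu$ on $S$ is *$\rho$-smooth* if it gives no point more than $1/\rho N$. The parameters are $0<\rho\le1$, an integer $k\ge1$, and numbers $G\ge\sqrt n$ and $\Lambda\ge1$. Put

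$$K=k/\eta^2,\qquad \gamma=\eta^4\rho/6,\qquad \tau=2^{-k}.$$

Fix a vector $g$. For points $x_0,x_1,x_2,\dots$ let $V_j$ be the span of $x_1-x_0,\dots,x_j-x_0$, with $V_0=\{0\}$. Given $x_0$, call a point $x$ *flat* for a subspace $V$ if

$$|g\cdot(x-x_0)|<\gamma\ \mathrm{dist}(x-x_0,V).$$

Call the term $x_i$ of a sequence flat if it is flat for $V_{i-1}$. We say $g$ is *typical* for $S$ if the following hold.

- **(T1)** $\|g\|\le G$.
- **(T2)** $|g\cdot(x-x')|\ge\tau\|x-x'\|$ for all $x,x'\in S$.
- **(T3)** For all $x_0,\dots,x_K\in S$, the projection of $g$ on $V_K$ has squared length at most $\Lambda^2K$.
- **(T4)** For each $x_0\in S$, at most $(2\gamma N)^k$ of the $N^k$ sequences $x_1,\dots,x_k\in S$ have all their terms flat.

These conditions do not mention a threshold. For the rest of the section, $S$ is labeled by a half space $f$ with an unknown typical normal $g$ and an arbitrary threshold. We assume both labels occur, since otherwise a constant hypothesis fits $S$. We write $t^+=\max(t,0)$ and $t^-=\max(-t,0)$.

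The algorithm has three layers. The innermost rescales the examples, the next finds a half space of error $1/10$, and the outermost boosts.

**Lemma 1:** Let $\mu$ be $\rho$-smooth. In time $\tilde O(Nn+nk^2+k^4)$ one can compute a nowhere vanishing affine map $A:\Re^n\to\Re^{n+2}$, whose matrix and its transpose can each be applied to a vector in time $O(nk)$, with the following property. With probability at least $\eta/2$ there is a vector $v$ with

$$\|v\|\le R:=c_0(G+k\Lambda)/\rho,$$

where $c_0\ge1$ is an absolute constant, such that

$$f(x)\,v\cdot A(x)\ge-\|A(x)\|\quad\text{for all }x\in S, \tag{2}$$

$$f(x)\,v\cdot A(x)\ge\tfrac12\|A(x)\|\quad\text{outside a set of $\mu$-measure at most }12\eta. \tag{3}$$

*Proof:* For the analysis, move the threshold $\theta$ to the midpoint between the largest value of $g\cdot x$ on the negative points of $S$ and the smallest on the positive points. No label changes. Put $\phi(x)=g\cdot x-\theta$. Then $f\phi=|\phi|>0$ on $S$, and the minimum of $|\phi|$ over $S$ is attained by a point of each label.

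*Step 1: an origin and a unit of length.* Draw $x_0$ from $\mu$. Let $\lambda>0$ be its distance to the nearest point of $S$ with the opposite label. Define

$$\bar x=(x-x_0,\lambda),\qquad a(x)=f(x)\bar x,\qquad W=(g,\ \phi(x_0)/\lambda).$$

Then $W\cdot a(x)=|\phi(x)|$. Since $\phi$ changes sign within distance $\lambda$ of $x_0$, (T1) gives $|\phi(x_0)|\le G\lambda$. Hence $\|W\|\le\sqrt2G$.

Call $x$ *far* if $|\phi(x)|\ge|\phi(x_0)|$. Let $y_0$ be least with $\mu\{|\phi|\le y_0\}\ge\eta$. With probability at least $\eta$ we have $|\phi(x_0)|\le y_0$, and then the points which are not far have measure at most $\eta$. Fix such an $x_0$ from now on.

For far $x$,

$$|g\cdot(x-x_0)|=|\phi(x)-\phi(x_0)|\le2|\phi(x)|, \tag{4}$$

so (T2) gives $\tau\|x-x_0\|\le2|\phi(x)|$. Let $x'$ be a minimizer of $|\phi|$ over $S$ with label opposite to that of $x_0$. Then (T2) also gives

$$\tau\lambda\le\tau\|x'-x_0\|\le|\phi(x')|+|\phi(x_0)|\le2|\phi(x)|.$$

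Together these show that

$$\tau\|a(x)\|\le3|\phi(x)|\quad\text{for far }x. \tag{5}$$

*Step 2: a subspace.* Draw $x_1,\dots,x_K$ independently from $\mu$, draw $j$ uniformly from $\{0,\dots,K-1\}$, and put $V=V_j$.

Suppose $k$ of these $K$ terms are flat. They remain flat in the subsequence which they form, because deleting terms can only increase the distances to the spans. By (T4) and smoothness, the probability of this is at most

$$\binom Kk\left(\frac{2\gamma}{\rho}\right)^k\le\left(\frac{2e\gamma}{\eta^2\rho}\right)^k\le\eta^2.$$

The expected fraction of flat terms is therefore at most $k/K+\eta^2=2\eta^2$. This expectation equals the expected $\mu$-measure of the points flat for $V$. So with probability at least $1-2\eta$, those points have measure at most $\eta$.

Let the $d\le K$ columns of $Q$ be an orthonormal basis of $V\times\Re\subseteq\Re^{n+1}$. For $x\in S$, writing $a=a(x)$, define

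$$r=\mathrm{dist}(x-x_0,V)+\tau\|a\|,\qquad u=\frac{Q^Ta}{r},\qquad z=\frac{a-QQ^Ta}{r}.$$

Then $\|u\|\le1/\tau$ and $\|z\|\le1$. Put $\beta^*=Q^TW$, $W_\perp=W-Q\beta^*$ and $\xi=W_\perp\cdot z=W\cdot z$. For every $x\in S$,

$$\beta^*\cdot u+\xi=|\phi(x)|/r\ge0. \tag{6}$$

If $x$ is far and not flat for $V$, then (4) and (5) give $\gamma r\le(2+3\gamma)|\phi(x)|$, and so

$$\beta^*\cdot u+\xi\ge\gamma/3. \tag{7}$$

We also need $\xi$ to be small on average. Let $e_1,\dots,e_K$ be the Gram-Schmidt vectors of $x_1-x_0,\dots,x_K-x_0$, with $e_i=0$ when $V_i=V_{i-1}$. Given $j$ and $x_1,\dots,x_j$, the point $x_{j+1}$ is a fresh draw from $\mu$, and $|\xi(x_{j+1})|\le|g\cdot e_{j+1}|$. Averaging over $V$ and a fresh point, (T3) gives

$$E\,\xi^2\le\frac1K\,E\sum_{i=1}^K(g\cdot e_i)^2\le\Lambda^2. \tag{8}$$

*Step 3: a center.* Draw $s=c_1K$ fresh points from $\mu$, where $c_1\ge1/\eta$ is a large integer constant. Let $u_i,\xi_i$ be their values of $u,\xi$. By (8) and Markov's inequality it is likely that $\sum_i|\xi_i|\le s\Lambda/\eta$.

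Let $\psi(t)=t$ for $t\le0$ and $\psi(t)=\ln(1+t)$ for $t\ge0$. Its derivative $1/(1+t^+)$ is nonincreasing and 1-Lipschitz. Consider the concave function

$$F(\beta)=\sum_{i=1}^s\psi(\beta\cdot u_i)-\frac{\|\beta\|^2}{2G^2},\qquad\beta\in\Re^d.$$

The algorithm computes a point $\beta$ with $\|\nabla F(\beta)\|\le1/G$. We explain how at the end of the proof. Put $t_i=\beta\cdot u_i$, $p_i=1/(1+t_i^+)$ and $y=\|\beta\|/G$. Then

$$\sum_ip_iu_i=\beta/G^2+\nabla F(\beta). \tag{9}$$

Take the inner product of (9) with $\beta$. Since $p_it_i\le1-t_i^-$, we get $s-\sum_it_i^-\ge y^2-y$. Hence

$$\sum_it_i^-\le2s,\qquad y\le\sqrt s+1. \tag{10}$$

Now take the inner product of (9) with $\beta^*$. This gives $\sum_ip_i\,\beta^*\cdot u_i\le\sqrt2(y+1)\le5s$. By (6), $|\beta^*\cdot u_i|\le\beta^*\cdot u_i+2|\xi_i|$. Since $p_i\le1$,

$$\sum_ip_i|\beta^*\cdot u_i|\le5s+2s\Lambda/\eta\le3s\Lambda/\eta. \tag{11}$$

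*Step 4: the rescaling.* Compute the Cholesky factorization

$$H=I/G^2+\sum_ip_i^2u_iu_i^T=YY^T,$$

and define

$$A(x)=\left(QY^{-1}Q^T\bar x+\bar x-QQ^T\bar x,\ \ \beta\cdot Q^T\bar x\right).$$

The first component is an invertible linear image of $\bar x\ne0$, so $A$ never vanishes. Put $M=2/\eta$ and

$$v=\left(\frac{6M}{\gamma}\,(QY^T\beta^*+W_\perp),\ \ 1\right).$$

By (11), $\|Y^T\beta^*\|^2=\beta^{*T}H\beta^*\le2+(3s\Lambda/\eta)^2$. Also $\|W_\perp\|\le\sqrt2G$. Thus $\|v\|\le R$ for a suitable $c_0$. Writing $t=\beta\cdot u$, we have for every $x\in S$

$$\frac{f(x)A(x)}{r}=(QY^{-1}u+z,\ t),\qquad \frac{f(x)\,v\cdot A(x)}{r}=\frac{6M}{\gamma}(\beta^*\cdot u+\xi)+t. \tag{12}$$

By (6) the last expression is at least $t$, and $|t|\le\|A(x)\|/r$. This proves (2).

For (3), consider all sets of the forms

$$\{u:\beta'\cdot u<-M\}\qquad\text{and}\qquad\{u:|h\cdot u|>1+(\beta'\cdot u)^+\},$$

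with $\beta',h\in\Re^d$. A set of the second form is a union of two intersections of two half spaces. The map $x\mapsto u$ was fixed before the $s$ points were drawn. So by (A), if $c_1$ is large, it is likely that all these sets have frequency within $\eta$ of their $\mu$-measure.

By (10), at most $\eta s$ of the $t_i$ are below $-M$. Hence $\mu\{t<-M\}\le2\eta$.

Next let $h$ be Gaussian with mean zero and covariance $H^{-1}$. The expected number of $i$ with $|h\cdot u_i|>1+t_i^+$ is at most

$$\sum_ip_i^2\,u_i^TH^{-1}u_i\le d\le\eta s.$$

So the expectation over $h$ of $\mu\{|h\cdot u|>1+t^+\}$ is at most $2\eta$. For fixed $u$, the standard deviation of $h\cdot u$ is $\|Y^{-1}u\|$, and a centered Gaussian exceeds its standard deviation in absolute value with probability more than $1/4$. Therefore

$$\mu\{\|Y^{-1}u\|>1+t^+\}\le8\eta.$$

Outside a set of measure $\eta+\eta+2\eta+8\eta=12\eta$, then, a point is far, is not flat for $V$, and satisfies $t\ge-M$ and $\|Y^{-1}u\|\le1+t^+$. For such a point (7) and (12) give

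$$\frac{f(x)\,v\cdot A(x)}{r}\ge2M+t\ge M+t^+,$$

$$\frac{\|A(x)\|}{r}\le(1+t^+)+1+(t^++M)\le2(M+t^+).$$

This proves (3).

*Computing the center.* The gradient of $F$ costs $O(k^2)$ to evaluate and is $L$-Lipschitz with $L=2s/\tau^2$. The maximizer $\beta^\circ$ has length at most $G(\sqrt s+1)$, by (10). On the ball of radius $1/LG$ about $\beta^\circ$ we have $\|\nabla F\|\le1/G$ and $F\ge F(\beta^\circ)-1/(2LG^2)$.

At a point with $\|\nabla F(\beta)\|>1/G$, a gradient step increases $F$ by more than $1/(2LG^2)$. So $F(\beta)$ is smaller than every value of $F$ on the ball, and by concavity $\nabla F(\beta)$ separates $\beta$ from the ball. We run (B) with this oracle and stop as soon as we meet a gradient of length at most $1/G$. This is likely to succeed, and it takes time $O(k^3(k+\log G))$.

Finding $\lambda$ costs $O(Nn)$. Computing $Q$, the $u_i$ and $Y$ costs $O(nk^2+k^3)$. The map $A$ is kept in the factored form above. Given a good $x_0$, the failure probabilities of Steps 2 to 4 and of (B) total at most $5\eta$. So the whole procedure succeeds with probability at least $\eta(1-5\eta)\ge\eta/2$. **Q.E.D.**

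The vector $v$ is not simply the target in new coordinates. Its last coordinate mixes in a little of the center $\beta$, and this gives a margin to the points which the rescaling has lengthened.

**Lemma 2:** Let $\mu$ be $\rho$-smooth. In time $\tilde O(Nn+k^4+nR(\sqrt n+k))$ one can find a half space which, with probability at least $\eta/4$, has error at most $1/10$ under $\mu$.

*Proof:* Apply Lemma 1, whose term $nk^2$ is at most $nRk$, and suppose it succeeds. Draw $m=c_2n$ fresh points $x_1,\dots,x_m$ from $\mu$, with $c_2$ a large integer constant. By (A) it is likely that at most $13\eta m$ of them violate (3). It is also likely that every half space has error on these points within $\eta$ of its error under $\mu$.

Writing down all the $A(x_i)$ would cost $n^2k$, which is too much, so we only estimate their lengths. Take a matrix $\Pi$ as in (D) and form $\Pi A$ by $O(\log m)$ applications of the transpose of $A$. Then compute $\nu_i=\|\Pi A(x_i)\|$ for each $i$. This costs $\tilde O(nk+n^2)$, and it is likely that $\|A(x_i)\|\le\nu_i\le2\|A(x_i)\|$ for all $i$. Put $\hat a_i=f(x_i)A(x_i)/\nu_i$ and

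$$\Phi(h)=\frac1m\sum_{i=1}^m\left((1-h\cdot\hat a_i)^+\right)^2+\frac{\eta\|h\|^2}{16R^2}.$$

We have $4v\cdot\hat a_i\ge1$ when (3) holds at $x_i$, and $4v\cdot\hat a_i\ge-4$ always, by (2). So $\Phi(4v)\le25\cdot13\eta+\eta=326\eta$.

Since $\|\hat a_i\|\le1$ and $\Phi(0)=1$, we may apply (C) with $B=\lceil\sqrt m\rceil$ and $\sigma=\eta/8R^2$. It is likely to return $h$ with $\Phi(h)\le327\eta$. Each $x_i$ misclassified by the half space $h\cdot A(x)\ge0$ contributes at least $1/m$ to $\Phi(h)$. The error of this half space under $\mu$ is therefore at most $328\eta<1/10$. The overall success probability is at least $(\eta/2)(1-4\eta)\ge\eta/4$.

As $R\ge\sqrt n$, the method uses $O(R\sqrt n)$ gradients of individual terms. A sum of $B'\ge B$ of them at a point $h$ is computed as follows. Apply the transpose of $A$ to $h$ once, which yields the coefficients of the affine function $h\cdot A(x)$. Evaluate this function at the $B'$ points. Form the required linear combination of their $\bar x_i$, and apply the matrix of $A$ once. The cost is $O(nB'+nk)$, or $O(n+k\sqrt n)$ per term. The total is $O(nR(\sqrt n+k))$. **Q.E.D.**

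We now boost. For $0<\epsilon<1/2$, let $J$ be the least odd positive integer with $(8/3)^{J/2}>8J/\epsilon$. Then $J=O(\log\frac1\epsilon)$. From here on we take

$$\rho=\epsilon/4J.$$

**Theorem 3:** Suppose $S$ is labeled by a half space with a typical normal. In time

$$\tilde O\left(Nn+k^4+\frac{n(G+k\Lambda)(\sqrt n+k)}{\epsilon}\right) \tag{13}$$

one can find, with probability at least $1-\delta/3$, a majority vote of $J$ half spaces which misclassifies at most $\epsilon N/2$ points of $S$.

*Proof:* Give each point the weight $q_i=1/N$. Repeat the following $J$ times.

1. Abandon every point of weight above $1/2\rho N$, by setting its weight to zero.
2. Put $\mu(i)=q_i+(1-\sum_lq_l)/N$. Run Lemma 2 until it returns a half space of error at most $1/10$ under $\mu$, giving up after $\lceil(4/\eta)\ln(3J/\delta)\rceil$ tries. Each answer is checked in time $O(Nn)$.
3. Multiply the weights of the misclassified points by 4, and the other weights by $2/3$.

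The total weight never exceeds 1, since after step 3 it is at most $\frac23+\frac{10}3\cdot\frac1{10}$. So $\mu$ is a distribution, and $\mu(i)\le1/2\rho N+1/N\le1/\rho N$. Thus Lemma 2 applies, and the probability of ever giving up is at most $\delta/3$.

Each round abandons at most $2\rho N$ points, for a total of at most $\epsilon N/2$. Every final weight is at most $4/2\rho N=8J/\epsilon N$. A point which is never abandoned, and on which the majority is wrong, would have final weight at least $(8/3)^{J/2}/N$. By the choice of $J$ there is no such point. **Q.E.D.**

Every subroutine is stopped when its allotted time runs out, so (13) bounds the running time whether or not the normal is typical.

## §4: Non-Malicious Learning with Limited Communication

Baum pictured two adversaries, one choosing the target and one the distribution, who may not communicate. Formally, $w$ has law $U$ and is independent of $D$ and $\theta$. We give the adversaries two further powers.

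First, the threshold may be chosen last, with full knowledge of $D$ and $w$.

Second, the adversaries may *exchange $b$ bits*. By this we mean that the joint law of $(D,w)$ is at most $2^b$ times a product law $P\times U$. This holds, for example, if $w$ is uniform and $D$ is chosen after seeing any $b$-bit message about $w$. It also holds if $D$ is announced first and $w$ is then selected maliciously from $2^b$ random directions. In each case one sums over the $2^b$ possibilities.

The next theorem takes the place of Baum's estimate for the measure of a band about the hyperplane.

**Theorem 4:** Let $G=2\sqrt{n+k}$ and $\Lambda^2=8\ln2N$. For any fixed list $S$ of $N$ points, a standard Gaussian vector $g$ is typical for $S$ with probability at least $1-4N^22^{-k}$.

*Proof:* We use two facts. A Gaussian variable with standard deviation $\varsigma>0$ and any mean lies in $(-\alpha\varsigma,\alpha\varsigma)$ with probability at most $\alpha$. The squared length $X$ of the projection of $g$ on a $j$-dimensional subspace satisfies $Ee^{X/4}=2^{j/2}$.

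By the second fact, (T1) fails with probability at most $2^{n/2}e^{-(n+k)}\le2^{-k}$. Likewise (T3) fails with probability at most $N^{K+1}2^{K/2}(2N)^{-2K}\le2^{-k}$. By the first fact, (T2) fails with probability at most $N^22^{-k}$.

For (T4), fix $x_0,\dots,x_k$. The projection of $g$ on $V_{i-1}$ determines which of $x_1,\dots,x_{i-1}$ are flat. Conditional on that projection, $g\cdot(x_i-x_0)$ is Gaussian with standard deviation $\mathrm{dist}(x_i-x_0,V_{i-1})$. So $x_i$ is flat with conditional probability at most $\gamma$. (If the distance is zero it cannot be flat.) All $k$ terms are thus flat with probability at most $\gamma^k$. By Markov's inequality, (T4) fails for a given $x_0$ with probability at most $2^{-k}$, and there are $N$ choices of $x_0$. Adding the four bounds gives the result. **Q.E.D.**

**Theorem 5:** There is an algorithm which, given $b\ge0$ and $0<\epsilon,\delta<1/2$, calls $\tilde O(n/\epsilon)$ examples, runs in time

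$$\tilde O\left(\frac{n^2+nb^2}{\epsilon}+b^4\right),$$

and outputs a majority vote of $O(\log\frac1\epsilon)$ half spaces, with the following guarantee. For every distribution $D$ on $\Re^n$ there is a set $E_D$ of directions, with $U(E_D)\le\delta2^{-b}$, such that for every $w\notin E_D$ and every threshold $\theta$ the output has error at most $\epsilon$ with probability at least $1-\delta$.

*Proof:* By (A) we can choose $N=\tilde O(n/\epsilon)$, independent of $b$, so that the following holds with probability $1-\delta/3$. Every majority of $J$ half spaces which errs on at most $\epsilon N/2$ of $N$ examples has error at most $\epsilon$. Here constants count as half spaces. Call $N$ examples, let $S$ be their list, and run Theorem 3 with

$$k=\left\lceil b+\log_2(12N^2/\delta^2)\right\rceil$$

and with $G,\Lambda$ as in Theorem 4. Since $(G+k\Lambda)(\sqrt n+k)=\tilde O(n+b^2)$, the time bound follows from (13).

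Call a direction $w$ *bad* for $S$ if no positive multiple of it is typical for $S$. This depends only on the unlabeled points. The direction of a standard Gaussian vector has law $U$. So by Theorem 4, for each $S$ the bad directions have measure at most $\delta^22^{-b}/3$.

Let $E_D$ be the set of $w$ which are bad with probability more than $\delta/3$ when $S$ is drawn from $D$. By Fubini's theorem and Markov's inequality, $U(E_D)\le\delta2^{-b}$.

Now fix $w\notin E_D$ and any $\theta$. Scaling $w$ and $\theta$ together does not change the target, so Theorem 3 applies whenever $w$ is not bad for $S$. There are three ways to fail: $w$ is bad for $S$, the algorithm of Theorem 3 gives up although $w$ is not bad, or its output does not generalize. Each has probability at most $\delta/3$. **Q.E.D.**

**Corollary 6:** Suppose the adversaries exchange at most $\sqrt n$ bits and the threshold is arbitrary. Then half spaces are learnable to error $\epsilon$, with confidence $1-\delta$, in time $\frac{n^2}{\epsilon}\,\mathrm{polylog}\frac n{\epsilon\delta}$. In particular this holds in Baum's protocol. The bound is optimal up to the logarithmic factor.

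*Proof:* Apply Theorem 5 with $b=\sqrt n$ and with $\delta/2$ in place of $\delta$. The event $w\in E_D$ has probability at most $2^{-b}\delta/2$ under $P\times U$, and hence at most $\delta/2$ under the actual law. The lower bound was given in section 2. **Q.E.D.**

The same argument covers a single adversary whose target is slightly perturbed. For comparison, the smoothed analysis of the Perceptron algorithm in [Blum and Dunagan, 2002] perturbs the examples and gives a bound polynomial in $1/\delta$.

**Corollary 7:** Let $D$ and a unit vector $w_0$ be arbitrary, and let $0<\zeta\le1$ be known. Let $w=w_0+\zeta g'/\sqrt n$ with $g'$ standard Gaussian, and let $\theta$ be chosen after $w$. The target is learnable to error $\epsilon$, with confidence $1-\delta$, in time $\tilde O(n^2/\epsilon\zeta)$.

*Proof:* Use the normal $g=(\sqrt n/\zeta)w_0+g'$. The proofs of (T2) and (T4) in Theorem 4 allow any mean. By the triangle inequality, the bounds for (T1) and (T3) hold if we add $\sqrt n/\zeta$ to $G$ and $\sqrt n/(\zeta\sqrt K)$ to $\Lambda$. Take $N$ as in Theorem 5 and $k=\lceil\log_2(12N^2/\delta)\rceil$. Then $g$ is typical with probability at least $1-\delta/3$, and (13) is $\tilde O(n^2/\epsilon\zeta)$. The other two failure probabilities are as before. **Q.E.D.**

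The speed has a price. Unlike the Perceptron algorithm, ours stores its examples, outputs a short majority vote rather than one half space, and has large constants. We have not obtained (1) with a single half space as output, and we do not claim that (1) is optimal for $b>\sqrt n$.

## Appendix A: The Perceptron Algorithm Is Slow at High Confidence

Here we show that the factor $\delta^{-2}$ in Baum's bound belongs to the algorithm and not just to its analysis. Write $\hat x=(x,-1)$. The Perceptron algorithm keeps a vector $Z$, initially zero, predicts $+1$ when $Z\cdot\hat x\ge0$, and adds $f(x)\hat x$ to $Z$ after each mistake.

**Theorem 8:** Let $n\ge3$ and $\delta<1/12$. There is a distribution on the unit sphere with the following property. For $w$ drawn from $U$ and $\theta=0$, with probability at least $2\delta$ the Perceptron algorithm makes $\Omega(\delta^{-2})$ updates before its error falls below $1/3$.

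*Proof:* Let $D$ be uniform on unit vectors $p,q,o$, where $p$ and $q$ make the angle $\alpha=12\pi\delta$ and $o$ is orthogonal to both. Consider three independent events: $p$ and $q$ have different labels, $o$ is negative, and $o$ is the first example. They occur together with probability $\frac\alpha\pi\cdot\frac12\cdot\frac13=2\delta$. Suppose they do, and name the points so that $p$ is positive.

The first update sets $Z=-\hat o$. Let $c=1-\cos\alpha$. After $i$ further updates on $p$ and $j$ on $q$,

$$Z\cdot\hat p=2(i-j)-1+jc,\qquad Z\cdot\hat q=2(i-j)-1-ic,\qquad Z\cdot\hat o=i-j-2.$$

Suppose $i,j<1/c$. If $i=j$, then $p$ is the only misclassified point. If $i=j+1$, then $q$ is the only one. So the updates alternate between $p$ and $q$, and the error stays at $1/3$ for at least $1/c\ge2/\alpha^2$ updates. **Q.E.D.**

The run depends only on the labels. Adversaries who exchange $b\ge2$ bits can take $\alpha=2\pi2^{-b}$ and condition $w$ on the first two events. They then force $\Omega(4^b)$ updates with probability $1/3$. An adversary who controls the threshold can place it between $w\cdot p$ and $w\cdot q$ however small $\alpha$ is, and then the number of updates has no bound in terms of $n$, $\epsilon$ and $\delta$. Theorem 5 covers both situations.

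## Footnotes

[1] The preprint [Sun, 2026] appears to claim $\omega=2$. We have not checked it, and the later paper [Jiang et al., 2026] treats the value of $\omega$ as open. Even $\omega=2$ would leave the factors $n^{o(1)}$ and $\ell$.

[2] The ellipsoid method may be used in place of (B). The only effect is to replace $b^4$ by $b^5$ in (1).
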